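\documentclass[twocolumn,a4paper]{autart}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\HH}{\mathfrak{H}}

\begin{document}

\begin{frontmatter}

\title{Causal equalizers with near-optimal fidelity for arbitrary quantum channels driven by white sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{keyword}
Coherent equalization, quantum channels with memory, quantum filtering, recovery maps
\end{keyword}

\begin{abstract}
A coherent equalizer has to undo the action of a quantum channel in real time, without keeping a copy of what it has received. We construct two explicit equalizers for an arbitrary discrete-time quantum channel with memory, driven by independent source symbols. The error is the entanglement infidelity of the whole message. The first equalizer is given by a backward recursion, and its error is at most twice the least error of any causal quantum system. The second uses only past and present statistics, and is within a factor of eight of the optimum for all message lengths at once. Neither constant depends on the length, the dimensions or the channel memory. We also find the sharp worst-case dependence on latency of the mean-square error per symbol, for maximally mixed qubits and finite-dimensional outputs. If each symbol can be recovered on its own with error $\varepsilon$ from the last $L$ outputs, then latency $KL$ suffices for mean error $2\varepsilon+1/K$. For every $\varepsilon>0$ and $K$, some such channel forces mean error at least $1/(20(K+1))$.
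\end{abstract}

\end{frontmatter}

\section{Introduction}

A quantum channel with memory mixes the symbols of a message with one another and with the environment. A coherent equalizer is a second quantum system which receives the channel output and returns an approximation of each symbol by a fixed deadline. The design problem is to find the best such system and to determine how well it performs.

For classical channels this is the subject of filtering theory, which begins with Wiener \cite{Wiener}. The estimate at each time is computed from the conditional distribution of the current symbol given the past observations. Observations can be copied, so one estimate does not interfere with the next. A quantum equalizer does not have this freedom. By releasing a symbol it disturbs the memory from which later symbols must be recovered.

Ugrinovskii and James asked whether Wiener's approach extends to quantum communication systems \cite{UJ19,UJa,UJb}. For passive linear channels and equalizers with white Gaussian inputs, they reduced minimization of the error spectrum to a constrained $H_\infty$ problem. Ugrinovskii and Xiao \cite{UX} treated it as a two-disk problem. They obtained sufficient conditions for synthesis in terms of linear matrix inequalities, and a lower bound on the error from a semidefinite program. The distance between the two is evaluated numerically in \cite{UX}, and there is no a priori bound on it. Reducing this gap and removing the passivity assumptions are listed there as open directions; see also \cite{UJact}.

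In this paper we assume neither passivity nor linearity, and we bound the gap by a universal constant. We work in discrete time and retain the assumption that the source is white, i.e., that its symbols are independent. The channel is arbitrary. It may contain amplifiers, atoms and non-Gaussian noise, and its memory may be infinite-dimensional. Our principal criterion is the entanglement fidelity $F_T$ of the first $T$ symbols \cite{Sch}, which is the quantum counterpart of the probability that no error has occurred. Let $F_T^*$ be its supremum over all causal equalizers.

When the receiver may wait for the whole message, the problem is well understood. Barnum and Knill \cite{BK} proved that the Petz map \cite{Petz} attains at least the square of the optimal fidelity. Tyson \cite{Tyson} and B\'eny and Oreshkov \cite{BO} gave two-sided estimates of the optimum, and Junge et al.\ \cite{JRSWW} bounded the fidelity of a rotated Petz map in terms of entropies. These maps act on all outputs jointly and are not causal. The temporal Petz map of \cite{Basak} is also applied after the last round. The causal optimum is the value of a semidefinite program over quantum combs \cite{GW,CDP,CE}, but this description gives neither a formula for it nor an explicit equalizer. Applying one-shot decoders in succession and adding their errors gives estimates which deteriorate with $T$.

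The main contribution of the paper is a causal counterpart of the Barnum--Knill theorem, with constants that do not depend on $T$. To our knowledge it is the first such result. It has two forms. Theorem~\ref{th1} computes a number $\lambda_T$ and an equalizer by a backward recursion, and shows that
\begin{equation*}
\lambda_T^2\le F_T\le F_T^*\le\lambda_T .
\end{equation*}
Theorem~\ref{th2} gives a filter in Wiener's sense. Its action at time $t$ is determined by the statistics up to time $t$, and it satisfies
\begin{equation*}
1-F_T\le 8\,(1-F_T^*)\quad\text{for every }T .
\end{equation*}
In finite dimensions, its fidelity is also bounded below in terms of a quantum directed information. For $T=1$ the two constructions reduce to those of \cite{Tyson} and \cite{JRSWW}, respectively. The new point is that the steps can be composed with no accumulation of loss.

We then consider the mean-square error per symbol, which is closer to the criterion of \cite{UX}. The natural lower bound is obtained by estimating each symbol separately. It is attained for classical channels. For quantum channels it is attained within a factor of two if deadlines are ignored; cf.\ \cite{LdW}. Theorem~\ref{th3} shows that with deadlines it cannot be attained within any factor. For qubit sources whose symbols are separately recoverable from $L$ outputs, the worst-case excess error at latency $KL$ is of order $1/K$, however small the separate errors are, provided they are not zero.

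These results do not determine the value of the two-disk problem in \cite{UX}, which has a different criterion and a smaller class of equalizers. Also, our formulas are explicit but involve operators on the entire past. They are not efficient algorithms for general channels.

Section~\ref{sec2} describes the model. The backward recursion is analyzed in Section~\ref{sec3}, and the horizon-independent equalizer in Section~\ref{sec4}. Section~\ref{sec5} treats the mean-square criterion. In Section~\ref{sec6} the recursion is solved for a channel formed by a two-level atom, and Section~\ref{sec7} concludes the paper.

\section{Preliminaries}\label{sec2}

Hilbert spaces are separable, and a system is denoted by the same letter as its space. Operators are extended by the identity to larger systems without change of notation. The trace and Hilbert--Schmidt norms are $\|\cdot\|_1$ and $\|\cdot\|_2$. Powers of a positive operator are taken on its support and vanish on its kernel. Logarithms are natural.

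\subsection{Quantum channels with memory}

At time $t=1,2,\ldots$ the source emits a system $A_t$, which is purified by a reference system $R_t$:
\begin{equation*}
|\phi_t\rangle=\sum_k\sqrt{p_k}\,|k\rangle_{R_t}|k\rangle_{A_t},\qquad p_k>0 .
\end{equation*}
The probabilities $p_k$ may depend on $t$. The pairs $R_tA_t$ are independent, and $\sigma_t=\sum_kp_k|k\rangle\langle k|$ is the state of $R_t$. A geometric distribution $p_k$ gives thermal white noise, the discrete-time version of the source in \cite{UX}.

The channel is a sequence of completely positive trace-preserving maps from $S_{t-1}\otimes A_t$ to $S_t\otimes B_t$, where $S_t$ is its memory and $B_t$ is its output \cite{KW}. Put $\HH_0=\mathbf{C}$ and
\begin{equation*}
\HH_t^-=\HH_{t-1}\otimes B_t,\qquad \HH_t=\HH_t^-\otimes R_t .
\end{equation*}
Let $\rho_t$ and $\rho_t^-$ be the states of $\HH_t$ and $\HH_t^-$. Thus
\begin{equation}\label{marg}
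\rho_t^-=\Tr_{R_t}\rho_t,\quad \rho_{t-1}=\Tr_{B_t}\rho_t^-,\quad\rho_0=1 .
\end{equation}
The channel enters Sections~\ref{sec3} and~\ref{sec4} only through these states. We write $J_k:\HH_t^-\to\HH_t$ for the isometry $x\mapsto x\otimes|k\rangle$.

\subsection{The causal equalization problem}

\begin{definition}\label{def1}
A causal equalizer is a sequence of isometries
\begin{equation*}
U_t:M_{t-1}\otimes B_t\to M_t\otimes\hat A_t ,
\end{equation*}
where $M_0=\mathbf{C}$, the memory spaces $M_t$ are arbitrary, and $\hat A_t$ is a copy of $A_t$.
\end{definition}

By Stinespring's theorem this covers every sequence of quantum operations with memory, including those which use measurements, feedforward or auxiliary fields. An equalizer with \emph{latency} $D$ releases $\hat A_t$ after receiving $B_{t+D}$. This case reduces to Definition~\ref{def1} by treating $B_1\cdots B_{1+D}$ as the first output and $B_{t+D}$ as the $t$-th.

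The fidelity $F_T$ is the probability that $R_1\hat A_1\cdots R_T\hat A_T$ is found in the state $\phi_1\otimes\cdots\otimes\phi_T$, and $F_T^*$ is its supremum over causal equalizers. A random choice of an equalizer is allowed. Its fidelity is the corresponding average, so it does not exceed $F_T^*$.

Let $U_{t,k}=\langle k|_{\hat A_t}U_t$. The \emph{amplitude} of the equalizer is the contraction
\begin{equation*}
V_t=\langle\phi_1|\cdots\langle\phi_t|\,U_t\cdots U_1:\ \HH_t\to M_t .
\end{equation*}
It satisfies $V_0=1$ and
\begin{equation}\label{amp}
V_t=\sum_k\sqrt{p_k}\,U_{t,k}V_{t-1}J_k^\dagger,\qquad F_t=\Tr V_t\rho_tV_t^\dagger .
\end{equation}
The series converges in norm, since its tail over $k>n$ has norm at most $(\sum_{k>n}p_k)^{1/2}$.

In \cite{UJa,UX}, a contractive transfer function is designed first and is then completed to a lossless one. The same step is available here.

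\begin{lemma}\label{lem1}
Let $U_t$ be contractions between the spaces in Definition~\ref{def1}, and define $V_t$ by the recursion in \eqref{amp}. Then there is a causal equalizer with $F_t\ge\Tr V_t\rho_tV_t^\dagger$ for all $t$.
\end{lemma}
\begin{pf}
Use the memory $M_t\oplus M_t'$, where $M_0'=\{0\}$ and $M_t'=(M_{t-1}\oplus M'_{t-1})\otimes B_t$. Fix a unit vector $e\in\hat A_t$. For $x\in M_{t-1}\otimes B_t$ and $x'\in M'_{t-1}\otimes B_t$, the map
\begin{equation*}
x\oplus x'\mapsto U_tx\oplus\bigl[\bigl((I-U_t^\dagger U_t)^{1/2}x\oplus x'\bigr)\otimes e\bigr]
\end{equation*}
is an isometry. The $M_t$ component of the resulting amplitude is $V_t$. \hfill$\Box$
\end{pf}

Both of our equalizers use as $M_t$ a \emph{copy} of $\HH_t$. They never act on the reference systems. Their amplitudes become operators on $\HH_t$, which makes it possible to compare them with the identity.

\section{A backward recursion for the optimal fidelity}\label{sec3}

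Fix $T$. Put $X_T=\rho_T$, and for $t=T,\ldots,1$ define
\begin{equation}\label{rec}
Y_t=\Bigl(\sum_kp_kJ_k^\dagger X_t^2J_k\Bigr)^{1/2},\quad X_{t-1}=\Tr_{B_t}Y_t .
\end{equation}
The last term $\lambda_T\triangleq X_0$ is a number. The operator $x\mapsto X_t(x\otimes\phi_t)$ maps $\HH_t^-$ to $\HH_t\otimes\hat A_t$, and its absolute value is $Y_t$. Let $U_t$ be the partial isometry in its polar decomposition, so that
\begin{equation}\label{polar}
\sqrt{p_k}\,X_tJ_k=U_{t,k}Y_t .
\end{equation}

\begin{theorem}\label{th1}
For every white source, every channel and every $T$, the recursion \eqref{rec} is well defined and $\lambda_T\le1$. The equalizer obtained from \eqref{polar} and Lemma~\ref{lem1} satisfies
\begin{equation}\label{main1}
\lambda_T^2\le F_T\le F_T^*\le\lambda_T .
\end{equation}
In particular, $F_T\ge(F_T^*)^2$ and $1-F_T\le2(1-F_T^*)$.
\end{theorem}
\begin{pf}
Suppose that $X_t$ is positive and of trace class. The polar decomposition gives $Y_t=\sum_k\sqrt{p_k}\,U_{t,k}^\dagger X_tJ_k$. Taking adjoints,
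\begin{equation}\label{Ysum}
Y_t=\sum_k\sqrt{p_k}\,J_k^\dagger X_tU_{t,k} .
\end{equation}
The sum of the trace norms of the terms is at most
\begin{equation*}
\sum_k\sqrt{p_k}\,\|J_k^\dagger X_t^{1/2}\|_2\|X_t^{1/2}\|_2\le\Tr X_t .
\end{equation*}
Hence \eqref{Ysum} converges in trace norm and $\Tr X_{t-1}\le\Tr X_t$. This proves the first claim.

\emph{Lower bound.} By \eqref{amp} and \eqref{Ysum}, the amplitude of \eqref{polar} satisfies
\begin{align*}
\Tr V_tX_t&=\sum_k\sqrt{p_k}\,\Tr V_{t-1}J_k^\dagger X_tU_{t,k}\\
&=\Tr V_{t-1}Y_t=\Tr V_{t-1}X_{t-1}.
\end{align*}
Therefore $\Tr V_T\rho_T=\lambda_T$. The Cauchy--Schwarz inequality gives $\Tr V_T\rho_TV_T^\dagger\ge\lambda_T^2$.

\emph{Upper bound.} Let $\xi=\sum_{k\le n}J_k\xi_k$. By \eqref{polar},
\begin{equation*}
\|X_t\xi\|\le\sum_{k\le n}\frac{\|Y_t\xi_k\|}{\sqrt{p_k}}
\le\Bigl(\sum_{k\le n}\frac{\|Y_t\xi_k\|^2}{p_k^2}\Bigr)^{1/2}.
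\end{equation*}
Let $X'$ be the compression of $X_t$ to the space of such $\xi$. On this space $Y_t\otimes\sigma_t^{-1}$ is bounded, and we have shown that $X'^2\le(Y_t\otimes\sigma_t^{-1})^2$. Since the square root is operator monotone,
\begin{equation}\label{dual}
\langle\xi,X_t\xi\rangle\le\sum_{k\le n}p_k^{-1}\langle\xi_k,Y_t\xi_k\rangle .
\end{equation}
Now take any causal equalizer, with isometries $\tilde U_t$ and amplitudes $W_t$. For a vector $m$ in its memory at time $t$, put $\xi_k=\sqrt{p_k}\,W_{t-1}^\dagger\tilde U_{t,k}^\dagger m$. Then $\xi\to W_t^\dagger m$ as $n\to\infty$. Pass to the limit in \eqref{dual} and sum over an orthonormal basis of vectors $m$. Since $\sum_k\tilde U_{t,k}^\dagger\tilde U_{t,k}=I$, we obtain
\begin{align*}
\Tr W_tX_tW_t^\dagger&\le\Tr W_{t-1}Y_tW_{t-1}^\dagger\\
&=\Tr W_{t-1}X_{t-1}W_{t-1}^\dagger .
\end{align*}
Iterating gives $\Tr W_T\rho_TW_T^\dagger\le\lambda_T$, which completes the proof of \eqref{main1}. The final claims follow from $F_T\ge\lambda_T^2\ge(F_T^*)^2$. \hfill$\Box$
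\end{pf}

\begin{rem}
For $T=1$, \eqref{main1} is Tyson's estimate \cite{Tyson}. The use of operator monotonicity in bounds of this kind goes back to \cite{ON}. The lower bound has no loss in $T$ because $\Tr V_tX_t$ is exactly conserved, so the Cauchy--Schwarz inequality is needed only once. The theorem remains informative when $F_T^*$ is exponentially small, since it determines $-\log F_T^*$ within a factor of two.
\end{rem}

\section{Synthesis of a horizon-independent equalizer}\label{sec4}

\subsection{The equalizer and its performance}

The equalizer of Theorem~\ref{th1} depends on $T$. We now remove this dependence. Since $\sum_kJ_k^\dagger\rho_tJ_k=\rho_t^-$, the polar decomposition of the column $(\rho_t^{1/2}J_k)_k$ has the form
\begin{equation}\label{cond}
\rho_t^{1/2}J_k=C_{t,k}(\rho_t^-)^{1/2},\qquad\sum_kC_{t,k}^\dagger C_{t,k}\le I .
\end{equation}
For $s\in\mathbf{R}$ define contractions $U_t^s$ by
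\begin{equation}\label{fwd}
U_{t,k}^s=p_k^{is}\,\rho_t^{is}\,C_{t,k}\,(\rho_t^-)^{-is}.
\end{equation}
The \emph{forward equalizer} draws $s$ once, with the probability density
\begin{equation*}
\beta(s)=\frac{\pi}{2\cosh^2\pi s},
\end{equation*}
and then applies $U_1^s,U_2^s,\ldots$, completed as in Lemma~\ref{lem1}. If all $\rho_t$ are diagonal in a product basis, it samples each symbol from its conditional distribution given the outputs and its own earlier decisions. It is thus a quantum form of decision feedback.

In finite dimensions, let $H$ denote the von Neumann entropy and put
\begin{equation}\label{Lam}
\Lambda_T=\sum_{t=1}^T\bigl[H(\sigma_t)+H(\rho_t)-H(\rho_t^-)\bigr].
\end{equation}

\begin{theorem}\label{th2}
For every white source and every channel, the forward equalizer satisfies, for all $T$,
\begin{equation}\label{main2}
1-F_T\le(1+\sqrt\pi)^2(1-F_T^*)\le8(1-F_T^*).
\end{equation}
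If the spaces $A_t$ and $B_t$ are finite-dimensional, it also satisfies $F_T\ge e^{-\Lambda_T}$ for all $T$.
\end{theorem}

The proof places the amplitude of the forward equalizer on one edge of a strip in the complex plane. On the opposite edge the same analytic function is bounded against every competing equalizer.

To avoid unbounded operators, fix $\nu>0$. For a state $\tau$, let $\tau^{[w]}$ be $\tau^w$ multiplied by the spectral projection of $\tau$ for $[\nu,\infty)$. Define
\begin{equation*}
\Gamma_t(w)=\rho_t^{[w]}(\rho_t^-)^{[-w]}\sigma_t^{[w]},\quad V_t(w)=\Gamma_t(w)\cdots\Gamma_1(w).
\end{equation*}
These are entire operator functions, bounded on every vertical strip.

\begin{lemma}\label{lem2}
Let $W_t$ be the amplitudes of any causal equalizer. If $\operatorname{Re}w=-\frac12$, then $\|\rho_t^{1/2}V_t(w)W_t^\dagger\|_2\le1$ for all $t$.
\end{lemma}
\begin{pf}
Let $\tilde U_t$ be the isometries of the equalizer, and put $\Xi_t=V_t(w)W_t^\dagger$, $\Xi_0=1$. By \eqref{amp},
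\begin{equation*}
\Xi_t=\rho_t^{[w]}\sum_{k:\,p_k\ge\nu}p_k^{w+1/2}J_k(\rho_t^-)^{[-w]}\Xi_{t-1}\tilde U_{t,k}^\dagger .
\end{equation*}
Here $|p_k^{w+1/2}|=1$ and $\rho_t^{1/2}\rho_t^{[w]}$ is a contraction. Also, $(\rho_t^-)^{[-w]}$ is a contraction times $(\rho_t^-)^{1/2}$. The $J_k$ have orthogonal ranges, so
\begin{align*}
\|\rho_t^{1/2}\Xi_t\|_2^2&\le\sum_k\|(\rho_t^-)^{1/2}\Xi_{t-1}\tilde U_{t,k}^\dagger\|_2^2\\
&=\Tr\rho_t^-\,\Xi_{t-1}\Xi_{t-1}^\dagger=\|\rho_{t-1}^{1/2}\Xi_{t-1}\|_2^2 .
\end{align*}
The last step uses \eqref{marg} and the fact that $\Xi_{t-1}$ does not act on $B_t$. The claim follows by induction. \hfill$\Box$
\end{pf}

\noindent\textbf{Proof of Theorem~\ref{th2}.}
Fix $T$ and a purification $\Psi$ of $\rho_T$. Let $V^s$ be the amplitude of \eqref{fwd} at time $T$. By \eqref{amp}, $V^s=\Gamma_T^s\cdots\Gamma_1^s$, where $\Gamma_t^s=\sum_k\sqrt{p_k}\,U_{t,k}^sJ_k^\dagger$ is a contraction. By \eqref{cond},
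\begin{equation*}
\Gamma_t(\tfrac12+is)=\rho_t^{[0]}\,\Gamma_t^s\,(\rho_t^-)^{[0]}\sigma_t^{[0]} .
\end{equation*}
As $\nu\to0$, the projections $\tau^{[0]}$ converge strongly to the support projections. The latter leave $\Gamma_t^s$ unchanged in this formula, and they fix $\Psi$. Consequently $V_T(\frac12+is)$ is a contraction, and
\begin{equation}\label{lim}
V_T(\tfrac12+is)\to V^s\ \text{strongly},\quad V_T(0)^\dagger\Psi\to\Psi .
\end{equation}

Take any causal equalizer, with amplitude $W_T$ and fidelity $F$. We show that $1-F_T\le(1+\sqrt\pi)^2(1-F)$. This is trivial if $F<\frac14$, so let $F\ge\frac14$. Put $P=W_T^\dagger W_T$. Then $0\le P\le I$ and $\langle\Psi,P\Psi\rangle=F$, whence
\begin{equation}\label{Pest}
\|P\Psi\|^2\le F,\qquad\|\Psi-P\Psi\|^2\le1-F .
\end{equation}
Consider the function
\begin{equation*}
g(w)=\langle\Psi,V_T(w)P\Psi\rangle=\Tr\bigl[\rho_T^{1/2}V_T(w)W_T^\dagger\,W_T\rho_T^{1/2}\bigr].
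\end{equation*}
By Lemma~\ref{lem2}, $|g|\le\sqrt F$ on the line $\operatorname{Re}w=-\frac12$. The Poisson formula for the strip reads
\begin{equation*}
g(0)=\int_{\mathbf R}\frac{g(-\frac12+is)+g(\frac12+is)}{2\cosh\pi s}\,ds ,
\end{equation*}
and $1/\cosh\pi s$ is a probability density. Letting $\nu\to0$ and using \eqref{lim} and dominated convergence, we obtain
\begin{equation}\label{key}
\int_{\mathbf R}\frac{\|V^sP\Psi\|}{\cosh\pi s}\,ds\ge2F-\sqrt F\ge0 .
\end{equation}
Let $D_s=(I-V^{s\dagger}V^s)^{1/2}$. By \eqref{Pest}, \eqref{key} and Jensen's inequality,
\begin{align*}
\int_{\mathbf R}\frac{\|D_sP\Psi\|^2}{\cosh\pi s}\,ds&\le F-(2F-\sqrt F)^2\\
&=4F^{3/2}(1-\sqrt F)\le2(1-F).
\end{align*}
Since $\beta(s)\le\pi/(2\cosh\pi s)$, it follows that
\begin{equation*}
\int\beta(s)\|D_sP\Psi\|^2ds\le\pi(1-F).
\end{equation*}
By \eqref{Pest}, $\|D_s\Psi\|\le\|D_sP\Psi\|+\sqrt{1-F}$. Lemma~\ref{lem1} and Minkowski's inequality now give
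\begin{equation*}
1-F_T\le\int\beta(s)\|D_s\Psi\|^2ds\le(1+\sqrt\pi)^2(1-F).
\end{equation*}
Letting $F$ approach $F_T^*$ proves \eqref{main2}.

For the entropy bound we use the interpolation method of \cite{JRSWW,SBT}. In finite dimensions, choose $\nu$ below all nonzero eigenvalues of the states involved, and put $f(w)=\langle\Psi,V_T(w)\Psi\rangle$. Then $|f|\le1$ on the lines $\operatorname{Re}w=0$ and $\operatorname{Re}w=\frac12$. The support projections fix $\Psi$, so $f(0)=1$ and
\begin{equation*}
f'(0)=\sum_{t=1}^T\langle\Psi,(\log\rho_t-\log\rho_t^-+\log\sigma_t)\Psi\rangle=-\Lambda_T .
\end{equation*}
The function $\log|f|$ is subharmonic and bounded above between these lines. Hence, for $0<\theta<\frac12$,
\begin{equation*}
\log|f(\theta)|\le\int_{\mathbf R}\frac{\sin2\pi\theta\;\log|f(\frac12+is)|}{\cosh2\pi s+\cos2\pi\theta}\,ds .
\end{equation*}
Divide by $\theta$ and let $\theta\to0$. The kernel tends to $2\beta(s)$, and Fatou's lemma applied to $-\log|f|\ge0$ gives
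\begin{equation*}
\int\beta(s)\log|f(\tfrac12+is)|^2ds\ge-\Lambda_T .
\end{equation*}
Since $\|V^s\Psi\|\ge|f(\frac12+is)|$, Jensen's inequality yields $F_T\ge e^{-\Lambda_T}$. \hfill$\Box$

\begin{rem}\label{rem2}
Let $E$ purify $\rho_T$. The chain rule splits \eqref{Lam} into mutual informations,
\begin{equation*}
\Lambda_T=I(R_{\le T};E)+\sum_tI(R_t;B_{t+1}\cdots B_T\,|\,R_{<t}B_{\le t}).
\end{equation*}
The first term is the information that does not reach the receiver, and it appears in the noncausal bound of \cite{JRSWW}. The second is a directed information in the sense of \cite{Massey}. It measures what arrives too late.

If each $A_t$ can be recovered exactly from $B_{\le t}$, data processing gives $H(\rho_t)-H(\rho_t^-)\le-H(\sigma_t)$. In that case $\Lambda_T=0$ and the forward equalizer is perfect.
\end{rem}

\begin{rem}
Theorems~\ref{th1} and~\ref{th2} also have a worst-case interpretation. Design the equalizer for maximally mixed finite-dimensional symbols. Suppose that independent uniformly random generalized Pauli operators, known to the receiver, are applied before the channel and undone after the equalizer. The overall map is then a Pauli channel which acts as the identity with probability $F_T$. Its entanglement fidelity is therefore at least $F_T$ for every input, white or not.
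\end{rem}

\subsection{An algorithm for synthesis}

The two theorems combine into the following procedure. It involves no optimization and no feasibility conditions.

\section*{Algorithm 1}
\begin{enumerate}
\item Regroup the outputs according to the permitted latency, and form the states $\rho_t$ and $\rho_t^-$.
\item If the message length $T$ is known, run \eqref{rec} and take $U_t$ from \eqref{polar}. The least error of a causal equalizer lies in $[1-\lambda_T,\,1-\lambda_T^2]$.
\item Otherwise, draw $s$ with density $\beta$ and take $U_t$ from \eqref{fwd}.
\item Complete the $U_t$ to isometries using Lemma~\ref{lem1}.
\end{enumerate}

\section{Mean-square error and latency}\label{sec5}

In this section the source symbols are maximally mixed qubits, the outputs are finite-dimensional, and the horizon $T$ is finite. Let $\varepsilon_t$ be the probability that $R_t\hat A_t$ is not found in the state $\phi_t$, and let $\bar\varepsilon=T^{-1}\sum_t\varepsilon_t$. This is a mean-square error, because for the Pauli matrices $\mathsf X,\mathsf Y,\mathsf Z$,
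\begin{equation*}
\sum_{\mathsf O\in\{\mathsf X,\mathsf Y,\mathsf Z\}}\bigl\langle(\mathsf O_{\hat A_t}-\mathsf O^{\top}_{R_t})^2\bigr\rangle=8\varepsilon_t .
\end{equation*}

\begin{definition}
A channel is $(\varepsilon,L)$-invertible if, for each $t$, some quantum operation on the outputs $B_\tau$, $t-L<\tau\le t$, produces $\hat A_t$ with $\varepsilon_t\le\varepsilon$.
\end{definition}

The operations for different $t$ need not be compatible. If they were, as in the classical case, there would be an equalizer with $\bar\varepsilon\le\varepsilon$ and no latency. By Remark~\ref{rem2}, this conclusion does hold when $\varepsilon=0$.

\begin{theorem}\label{th3}
Let $\varepsilon>0$ and let $K\ge1$ be an integer.
\begin{itemize}
\item[(a)] Every $(\varepsilon,L)$-invertible channel has an equalizer with latency $KL$ and $\bar\varepsilon\le2\varepsilon+1/K$.
\item[(b)] There exist $L$, $T$ and an $(\varepsilon,L)$-invertible channel for which every equalizer with latency $KL$ has
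\begin{equation*}
\bar\varepsilon\ge\frac1{20(K+1)} .
\end{equation*}
This channel can be inverted exactly if latency is unrestricted.
\end{itemize}
\end{theorem}

Part (a) is proved by cutting the stream into blocks and giving up the symbols next to each cut. Part (b) says that, in the worst case, no sliding-window or other scheme improves on the order of this loss. The window $L$ in (b) depends on $\varepsilon$ and $K$.

\subsection{Proof of part (a)}

The argument follows the one used for classical bits in \cite{LdW}. Split time into consecutive blocks of length $KL$, the last of which may be shorter. For a block of $\ell$ symbols, let $\mathcal N$ be the map from its inputs to its outputs, the other inputs being maximally mixed. Put $\omega=\mathcal N(2^{-\ell}I)$. At the end of the block apply the Petz map
\begin{equation*}
x\mapsto2^{-\ell}\mathcal N^\dagger(\omega^{-1/2}x\,\omega^{-1/2}).
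\end{equation*}
Its marginal on $\hat A_t$ is $x\mapsto\frac12\mathcal N_t^\dagger(\omega^{-1/2}x\,\omega^{-1/2})$, where $\mathcal N_t$ is obtained from $\mathcal N$ by making all inputs except $A_t$ maximally mixed. This is the Petz map of $\mathcal N_t$.

By \cite{BK}, its entanglement fidelity is at least the square of the best entanglement fidelity of any recovery operation for $\mathcal N_t$. Thus $\varepsilon_t\le2\varepsilon$ whenever the window of $t$ lies in the block. This fails for fewer than $L$ symbols in each block after the first, and so for at most $T/K$ symbols in total. \hfill$\Box$

\subsection{Proof of part (b)}

The channel flips the data qubits and describes the flips in a quantum header. A few cells of the header are traps, which hold information in the conjugate basis, as in certified deletion \cite{BI}. We arrange the cells in layers so that the traps of each layer are located only by reading the next one.

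\emph{The header.} Let $h=2K+1$. Integers $r\ge1$ and $N=2^b\ge2$ will be chosen at the end. Take a forest of $N$ complete $N$-ary trees of height $h$, and call its vertices cells. The roots form layer $h$ and the leaves form layer $0$. Label the children of each cell by the elements of $\mathbf F_2^b$.

Let $\Omega$ be the set of configurations $z$ which assign a value $z_c\in\mathbf F_2^b$ to each cell $c$. A non-leaf cell $g$ \emph{points} to its child with label $z_g$. Traps are defined from the top down. Roots are not traps, and any other cell is a \emph{trap} if its parent points to it and is not itself a trap. For uniform $z$, each cell is a trap with probability at most $1/N$.

Changing the values of traps does not change the set of traps. Let $G$ be the additive group of arrays $a=(a_g)$ with entries in $\mathbf F_2^b$, indexed by the non-leaf cells. Then $G$ acts on $\Omega$ as follows: $a\cdot z$ is obtained by adding $a_g$ to the value of the trap among the children of $g$, whenever there is one. Let $ve_g$ be the array with entry $v$ at $g$ and zeros elsewhere.

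The header space is $\mathbf C^\Omega$, the tensor product of the spaces of the cells. Let $u_c(z)=\pm1$ according to the first bit of $z_c$. We use two kinds of observables:
\begin{itemize}
\item for a leaf $c$, the diagonal operator with entries $u_c(z)$ if $c$ is not a trap and $1$ otherwise;
\item for $a\in G$, the permutation $|z\rangle\mapsto|a\cdot z\rangle$.
\end{itemize}
All of them are real and symmetric, square to $I$, and commute with one another.

\emph{The channel.} Divide time into blocks $0,\ldots,h$ of length $n$, and put $T=(h+1)n$ and $L=2n$. Assign an observable $O_t$ to each time. Block $0$ lists the leaf observables, each equally often. Block $j\ge1$ lists the permutations
\begin{equation*}
a=v_1e_{g_1}+\cdots+v_re_{g_r},
\end{equation*}
where each tuple of cells $g_i$ of layer $j$ and values $v_i\in\mathbf F_2^b$ occurs equally often. Any $n$ divisible by the lengths of these lists will do.

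For $m\in\{0,1\}^T$, let $\Pi_m$ project on the subspace where $O_t=(-1)^{m_t}$ for all $t$. The channel draws $m$ with probability $\Tr\Pi_m/|\Omega|$ and prepares the header in the state $\Pi_m/\Tr\Pi_m$. At time $t$ it applies $\mathsf X^{m_t}$ to the input qubit and outputs it. At the first time of block $j$ it also outputs layer $j$ of the header. A receiver who waits for the whole header can measure all $O_t$ and undo the flips exactly.

\begin{proposition}\label{pro1}
The channel is $(r/N,L)$-invertible.
\end{proposition}
\begin{pf}
For $t$ in block $0$, let $O_t'$ be the diagonal operator $u_c(z)$ of the corresponding leaf. For $t$ in block $j\ge1$, let $O'_t$ be the involution which adds $a_g$ to the child to which $g$ points, for every $g$ in layer $j$, whether or not $g$ is a trap. It acts only on layers $j-1$ and $j$. In both cases $O_t'$ is available in the window of $t$.

Measure $O_t'$ and undo the indicated flip. Then $\varepsilon_t$ is the probability of a wrong indication, which equals $\frac12(1-\Tr O_tO_t'/|\Omega|)$. Now $O_t|z\rangle=O_t'|z\rangle$ unless the leaf $c$, or one of the cells $g_1,\ldots,g_r$, is a trap. This happens for a fraction at most $r/N$ of all $z$. Hence $\varepsilon_t\le r/N$. \hfill$\Box$
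\end{pf}

Fix an equalizer with latency $KL$. Let $\delta_j$ be the average of $\varepsilon_t$ over block $j$, and let $\Delta=\delta_1+\cdots+\delta_h$. For functions from $\Omega$ to a Euclidean space put $\|\psi\|^2=\mathbf E_z|\psi(z)|^2$, with $z$ uniform, and $(\mathcal T_a\psi)(z)=\psi(a\cdot z)$. Let $\mathcal E_c$ average over the value of the cell $c$.

\begin{proposition}\label{pro2}
There is a function $\psi$ with $|\psi(z)|=1$ which does not depend on layer $h$ and has the following properties. If $O_t$ is the permutation $a$, then
\begin{equation}\label{inv}
\|\psi-\mathcal T_a\psi\|^2\le4\varepsilon_t .
\end{equation}
If $O_t$ is the observable of the leaf $c$, then
\begin{equation}\label{dep}
1-2\varepsilon_t-2/N\le2\|\psi-\mathcal E_c\psi\| .
\end{equation}
\end{proposition}
\begin{pf}
Run the equalizer with no flips, and with the header maximally entangled with a copy of itself. Let $\Theta$ be the final pure state, and let the $O_t$ act on the copy. The $\Pi_m$ are real and symmetric, and $\mathsf X_{A_t}\phi_t=\mathsf X_{R_t}\phi_t$. So the actual experiment is reproduced from $\Theta$ by measuring $m$ on the copy and applying $\mathsf X^{m_t}$ to $R_t$. Put $Q_t=\mathsf Z_{R_t}\mathsf Z_{\hat A_t}$. Since $Q_t\phi_t=\phi_t$,
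\begin{equation}\label{OQ}
\tfrac14\|(O_t-Q_t)\Theta\|^2=\Pr[O_t\ne Q_t]\le\varepsilon_t .
\end{equation}

Measure $z$ on the copy together with $y=(Q_1,\ldots,Q_n)$, and set $\psi(z)=(\sqrt{\Pr[y\,|\,z]})_y$. The outcome $z$ is uniform, and given $z$ the header is in the product state $|z\rangle$. The symbols of block $0$ are released by time $n+KL=hn$, before layer $h$ arrives. Hence $\psi$ does not depend on that layer.

Let $\Pi_{z,y}$ be the projections of this measurement. They commute with every $Q_t$, so $\|\Pi_{z,y}Q_t\Theta\|=\|\Pi_{z,y}\Theta\|$. If $O_t$ is the permutation $a$, then $\|\Pi_{z,y}O_t\Theta\|=\|\Pi_{a\cdot z,y}\Theta\|$. Apply the reverse triangle inequality for each $(z,y)$, sum the squares and use \eqref{OQ}. This gives \eqref{inv}.

If $O_t$ belongs to the leaf $c$, then $\Pr[y_t\ne u_c(z)]\le\varepsilon_t+1/N$ by \eqref{OQ}. With $q(x)=\sum_yy_tx_y^2$, this reads
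\begin{equation*}
\mathbf E_z\,u_c(z)\,q(\psi(z))\ge1-2\varepsilon_t-2/N .
\end{equation*}
The left side vanishes if $\psi$ is replaced by $\mathcal E_c\psi$, and $q$ is $2$-Lipschitz on the unit ball. This gives \eqref{dep}. \hfill$\Box$
\end{pf}

It remains to show that \eqref{inv} and \eqref{dep} conflict. We first smooth $\psi$, at a cost linear in $\Delta$.

\begin{proposition}\label{pro3}
There is a function $\chi$ with $\|\psi-\chi\|^2\le2\Delta$ such that the average of $\|\chi-\mathcal E_c\chi\|$ over the leaves $c$ is at most
\begin{equation*}
\eta\triangleq2^h\bigl(r^{-1/2}+2N^{-1/2}+2hr/N\bigr).
\end{equation*}
\end{proposition}
\begin{pf}
For $j\ge1$, let $\mathcal A_j$ be the average of $\mathcal T_{ve_g}$ over $g$ in layer $j$ and $v\in\mathbf F_2^b$. For fixed $g$, the average over $v$ is an orthogonal projection. Hence the $\mathcal A_j$ are commuting operators with $0\le\mathcal A_j\le I$. Averaging \eqref{inv} over block $j$ gives $\langle\psi,(I-\mathcal A_j^r)\psi\rangle\le2\delta_j$.

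Put $\chi=\mathcal A_1^r\cdots\mathcal A_h^r\psi$. Then $|\chi(z)|\le1$. Since $(1-\prod x_j)^2\le\sum(1-x_j)$ for $x_j\in[0,1]$, we have $\|\psi-\chi\|^2\le2\Delta$. Also, for $g$ uniform in layer $j$,
\begin{align}
\mathbf E_{g,v}\|\chi-\mathcal T_{ve_g}\chi\|^2&=2\langle\chi,(I-\mathcal A_j)\chi\rangle\nonumber\\
&\le2\max_{0\le x\le1}x^{2r}(1-x)\le1/r .\label{smooth}
\end{align}

Let $d_j$ be the root mean square change of $\chi(z)$ when a uniformly chosen cell $g$ of layer $j$ receives a new uniform value. Let $d_j'$ be the same quantity when the new value is given to the child to which $g$ points. The latter operation is the action of $ve_g$ with uniform $v$, unless $g$ is a trap. By \eqref{smooth},
\begin{equation}\label{dprime}
d_j'\le r^{-1/2}+2N^{-1/2}.
\end{equation}

A uniformly chosen cell $c$ of layer $j-1$ can be resampled in three steps. First make its parent point to $c$, then resample $c$, and finally restore the value of the parent. The pair of configurations in the first step has the distribution which defines $d_j$. So does the pair in the last step, read backwards. The pair in the middle step has the distribution which defines $d_j'$. Therefore
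\begin{equation}\label{chain}
d_{j-1}\le2d_j+d_j' .
\end{equation}

To bound $d_h$, write $\chi(z)=\mathbf E_a\psi(a\cdot z)$, where $a$ is a sum of $hr$ random terms $ve_g$. Each term lies in a given tree with probability $1/N$. Let $z$ and $z'$ differ only at one root. If no term lies in its tree, then $a\cdot z$ and $a\cdot z'$ also differ only at that root, and $\psi$ takes the same value at both. Thus $d_h\le2hr/N$.

Now \eqref{dprime} and \eqref{chain} give $d_0\le\eta$. The average of $\|\chi-\mathcal E_c\chi\|^2$ over the leaves equals $d_0^2/2$, and the claim follows. \hfill$\Box$
\end{pf}

Choose $r$ and then $N$ so large that $2\eta+2/N\le0.1$ and $r/N\le\varepsilon$. By Proposition~\ref{pro1}, the channel is $(\varepsilon,L)$-invertible. Since $I-\mathcal E_c$ is a projection,
\begin{equation*}
\|\psi-\mathcal E_c\psi\|\le\|\psi-\chi\|+\|\chi-\mathcal E_c\chi\| .
\end{equation*}
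Averaging \eqref{dep} over block $0$ and using Proposition~\ref{pro3}, we get $0.9-2\delta_0\le\sqrt{8\Delta}$. Hence
\begin{equation*}
8\Delta\ge\max\{0.9-2\delta_0,0\}^2\ge0.81-3.6\,\delta_0 ,
\end{equation*}
and so $\delta_0+\Delta\ge\frac1{10}$. Since $\bar\varepsilon=(\delta_0+\Delta)/(2K+2)$, Theorem~\ref{th3} is proved. \hfill$\Box$

\section{Illustrative example}\label{sec6}

The benchmark channel in \cite{UX} is built around an optical cavity. Here the memory is a two-level atom $S$, so the channel is not linear. At each time a maximally mixed source qubit interacts with the atom through the unitary
\begin{equation*}
\sqrt{1-\mu}\,I+i\sqrt\mu\;\mathrm{SWAP},\qquad0<\mu<1,
\end{equation*}
and is passed to the receiver. Initially the atom is maximally entangled with a pilot qubit, which is included in $B_1$.

Without an equalizer, projecting a pair on $\phi_t$ multiplies the state of the atom by the scalar $\sqrt{1-\mu}+i\sqrt\mu/2$. The fidelity is therefore $(1-3\mu/4)^T$.

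The recursion \eqref{rec} can be solved exactly. The atom remains maximally mixed and purifies $\rho_t$, so $2\rho_t$ is a projection of rank two. Identify the support of $\rho_{t-1}$ (for $t=1$, the pilot) with a qubit which is maximally entangled with the atom. The map from the atom to the next output qubit is $x\mapsto\mu x+(1-\mu)(\Tr x)I/2$. Hence, on these two qubits,
\begin{equation*}
\rho_t^-=\mu|\phi\rangle\langle\phi|+(1-\mu)I/4 ,
\end{equation*}
where $\phi$ is maximally entangled. Its eigenvalues are $(1+3\mu)/4$ and, three times, $(1-\mu)/4$.

If $X_t=x\rho_t$ for a scalar $x$, then $Y_t=\frac x2(\rho_t^-)^{1/2}$. The partial trace of this operator over the output qubit is a multiple of the identity. So $X_{t-1}=\kappa x\rho_{t-1}$ and
\begin{equation*}
\lambda_T=\kappa^T,\qquad\kappa=\frac{\sqrt{1+3\mu}+3\sqrt{1-\mu}}4 .
\end{equation*}
The polar factor $U_t$ maps the four-dimensional support of $\rho_t^-$ onto $\operatorname{supp}\rho_t\otimes\hat A_t$. Thus the equalizer needs one qubit of memory and one two-qubit gate per symbol.

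Since $\kappa=1-\frac38\mu^2+O(\mu^3)$, the equalizer reduces the decay rate of the fidelity from order $\mu$ to order $\mu^2$. By Theorem~\ref{th1}, no causal system can reduce this rate by a further factor greater than two. For $\mu=0.1$ and $T=50$, the fidelity without equalization is about $0.020$, whereas
\begin{equation*}
0.708\le F_T\le F_T^*\le0.842 .
\end{equation*}

\section{Conclusions}\label{sec7}

For white sources in discrete time, causal equalization of an arbitrary quantum channel admits explicit solutions whose entanglement infidelity is optimal up to a universal constant. A backward recursion gives a factor of two together with a two-sided estimate of the optimum. A filter built from past and present statistics gives a factor of eight for all horizons at once.

The mean-square criterion behaves differently. Accurate separate estimates of the symbols need not be realizable together. For qubit sources with window $L$, the worst-case excess error at latency $KL$ is of order $1/K$.

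The proofs of Theorems~\ref{th1} and~\ref{th2} rely on the independence of the source symbols, and correlated sources are not covered. We also do not know the best constant for a horizon-independent equalizer, or which lossy channels admit a near-optimal equalizer with bounded memory.

\end{document}
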